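# RANK REDUCTION AND RESTORATION BY COLUMN EXCHANGE WITH AN APPLICATION TO SECANT UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Funderlic and Golub generalized the BFGS update to the form $H-M+P$, where $\operatorname{rank}(H-M)=\operatorname{rank}(H)-\operatorname{rank}(M)$ and $\operatorname{rank}(P)=\operatorname{rank}(M)$. For real rectangular matrices they gave conditions under which the rank of $H$ is restored. For positive definite $H$ and symmetric $M$ and $P$, they determined exactly when the update is positive definite. This paper derives all four of their main results from one observation: the update exchanges one block in each factor of a full rank factorization of $H$. The proof is self-contained. It uses no eigenvalues, no Cholesky factor, and neither of the rank characterizations on which the original proof depends.

**Key words.** BFGS update, full rank factorization, rank subtractivity, rank restoration, positive definiteness, Wedderburn formula

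**AMS(MOS) subject classifications.** 15A03, 15A23, 65K05

## 1. Introduction.

A quasi-Newton method for minimizing a smooth function $f:R^n\to R$ carries along an approximation $H$ to the Hessian. After a step $s$ that changes the gradient by $y$, the BFGS method replaces $H$ by

$$H_+ := H-\frac{Hss^TH}{s^THs}+\frac{yy^T}{y^Ts}. \tag{1}$$

The DFP method applies the same formula, with $s$ and $y$ interchanged, to an approximate inverse Hessian.

Chu, Funderlic and Golub [2] placed (1) in a family of updates $H_+=H-M+P$ of arbitrary rank. The matrix $M$ is required to *reduce* the rank, in the sense that

$$\operatorname{rank}(H-M)=\operatorname{rank}(H)-\operatorname{rank}(M). \tag{2}$$

This forces

$$M=HS_2(S_1^THS_2)^{-1}S_1^TH \tag{3}$$

for some $S_1$ and $S_2$, and one may take $S_1=S_2=S$ when $H$ and $M$ are symmetric. The matrix $P$ has the same rank as $M$ and is meant to *restore* what was lost. The principal result of [2] concerns positive definite $H$, symmetric $M$, and a full rank factorization $P=Y\Lambda^{-1}Y^T$. It states that $H_+$ is positive definite exactly when $P$ is positive semi-definite and $Y^TS$ is nonsingular. It is reached through three theorems, which also cover singular, indefinite and rectangular $H$.

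We prove all four results by factoring the matrix $H-M$, which $H$ and $H_+$ have in common. In the symmetric case, a full rank factorization $H-M=NCN^T$ gives

$$H_+=\begin{bmatrix}N&Y\end{bmatrix}\begin{bmatrix}C&0\\0&\Lambda^{-1}\end{bmatrix}\begin{bmatrix}N&Y\end{bmatrix}^T. \tag{4}$$

For positive definite $H$, the two conditions of [2] now belong to separate factors. The outer factor is square, and since $S^TN=0$ it is nonsingular exactly when $Y^TS$ is. The choice $P=M$ shows that $C$ is positive definite, so the middle factor is positive definite exactly when $P$ is positive semi-definite.

The ingredients have a long history. The relation between (2) and (3) is due to Wedderburn [12] and Egerváry [4] in rank one, and the general characterization is in Cline and Funderlic [3]. Kędzierski [8] gives a recent null space treatment of the implication from (3) to (2). Full rank factorizations are a standard tool for studying the rank of a sum; see Marsaglia and Styan [9]. For semi-definite pairs, Golubić and Marovt [6, Theorem 2] express (2) as a simultaneous congruence, which is close to the case $P=M$ of (4). In optimization, Brodlie, Gourlay and Greenstadt [1] wrote rank-two updates in product form, and Powell [10] carried out (1) on the columns of a factor of $H^{-1}$. Thus neither the theorems below nor the block identity is claimed as new. The contribution is the proof, in which that identity, used once for $M$ and once for $P$, replaces all the auxiliary results of [2].

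Two elementary lemmas are proved in §2. The four results follow in §3, with the same numbers as in [2]. In §4 we compare the argument with earlier proofs.

## 2. Preliminaries.

All matrices are real. We write $X\succeq0$ or $X\succ0$ when $X$ is symmetric and positive semi-definite or positive definite, respectively. Empty blocks are allowed, and a matrix of order zero counts as nonsingular.

A *full rank factorization* is a product $X=L_1DL_2^T$ in which $D$ is nonsingular and each $L_i$ has independent columns. To obtain one, let the columns of $L_1$ and $L_2$ be orthonormal bases for the ranges of $X$ and $X^T$, and put $D:=L_1^TXL_2$. Then $X=L_1DL_2^T$, and $D$, being of order $\operatorname{rank}(X)$, must be nonsingular. For symmetric $X$ we can take $L_1=L_2$.

The first lemma is standard. We include its proof for completeness.

**LEMMA 2.1.** (Factor Lemma) *Let $X=L_1DL_2^T$, where $D$ is nonsingular of order $r$.*

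1. *$\operatorname{rank}(X)=r$ if and only if both $L_1$ and $L_2$ have independent columns.*
2. *If $L_1=L_2$ has independent columns, then $X\succeq0$ if and only if $D\succeq0$.*

*Proof.* Since $\operatorname{rank}(X)\le\operatorname{rank}(L_i)\le r$, rank $r$ forces independent columns. Conversely, independent columns give left inverses $K_i$ of $L_i$, and $D=K_1XK_2^T$ shows that $r\le\operatorname{rank}(X)$. The second part follows from the two formulas $X=L_1DL_1^T$ and $D=K_1XK_1^T$. □

The second lemma tests whether a block $Y$ can be appended to $N$ without losing independence.

**LEMMA 2.2.** (Exchange Lemma) *Let $N$ and $S$ each have independent columns, with $S^TN=0$, and let $Y$ have the same size as $S$. If $Y^TS$ is nonsingular, then $[N\ \ Y]$ has independent columns. The converse holds when $[N\ \ Y]$ is square.*

*Proof.* Multiplying $Na+Yb=0$ by $S^T$ gives $S^TYb=0$. Hence $b=0$, and then $a=0$. Conversely, if $[N\ \ Y]$ is nonsingular, then $S^T[N\ \ Y]=[0\ \ S^TY]$ has independent rows because $S^T$ does. So the square matrix $S^TY$ is nonsingular. □

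## 3. Main Results.

Let $H,M\in R^{m\times n}$ and put $k:=\operatorname{rank}(M)$. Fix a full rank factorization $H-M=N_1CN_2^T$, with $N_1=N_2=N$ if $H$ and $M$ are symmetric. For any $P=Y_1\Lambda^{-1}Y_2^T$ with $\Lambda$ of order $k$, block multiplication gives

$$H-M+P=\begin{bmatrix}N_1&Y_1\end{bmatrix}\begin{bmatrix}C&0\\0&\Lambda^{-1}\end{bmatrix}\begin{bmatrix}N_2&Y_2\end{bmatrix}^T. \tag{5}$$

The middle factor is nonsingular, and hypothesis (2) says precisely that its order is $\operatorname{rank}(H)$.

The reduction step is the case $P=M$. Part 1 of the next theorem is Theorem 3.1 of [2]. Part 2 supplies the representation (3), which [2] takes from [3].

**THEOREM 3.1.** (Rank Reduction Theorem) *Assume (2).*

1. *If $H\succeq0$ and $M$ is symmetric, then $H-M\succeq0$.*
2. *There are matrices $S_1$ and $S_2$ satisfying (3). They can be chosen equal if $H$ and $M$ are symmetric.*

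*Proof.* Take a full rank factorization $M=U_1DU_2^T$, with $U_1=U_2$ in the symmetric case. For $P=M$, identity (5) reads

$$H=[N_1\ \ U_1]\,\operatorname{diag}(C,D)\,[N_2\ \ U_2]^T.$$

By (2) and Lemma 2.1, each $[N_i\ \ U_i]$ has independent columns. In the setting of part 1, the same lemma gives $\operatorname{diag}(C,D)\succeq0$. Hence $C\succeq0$ and $H-M=NCN^T\succeq0$.

For part 2, let $S_i^T$ consist of the last $k$ rows of a left inverse of $[N_i\ \ U_i]$, using the same left inverse twice in the symmetric case. Then $S_i^TN_i=0$ and $S_i^TU_i=I$, so

$$HS_2=U_1D,\qquad S_1^TH=DU_2^T,\qquad S_1^THS_2=D.$$

The right side of (3) is therefore $U_1DU_2^T=M$. □

The restoration step exchanges $U_i$ for $Y_i$. In the statements that follow, $S_1$ and $S_2$ may be any matrices satisfying (3), not only those just constructed.

**THEOREM 3.2.** (General Rank-Restoration Theorem) *Assume (2), let $S_1$ and $S_2$ satisfy (3), and let $P=Y_1\Lambda^{-1}Y_2^T$ be a full rank factorization with $\operatorname{rank}(P)=\operatorname{rank}(M)$.*

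1. *If $Y_1^TS_1$ and $Y_2^TS_2$ are nonsingular, then $\operatorname{rank}(H-M+P)=\operatorname{rank}(H)$.*
2. *Suppose $\operatorname{rank}(H-M+P)=\operatorname{rank}(H)$. If $H$ has full row rank, then $Y_1^TS_1$ is nonsingular. If $H$ has full column rank, then $Y_2^TS_2$ is nonsingular.*

*Proof.* Formula (3) gives $S_1^TM=S_1^TH$ and $MS_2=HS_2$, that is, $S_1^TN_1CN_2^T=0$ and $N_1CN_2^TS_2=0$. Cancelling the full rank factors $CN_2^T$ and $N_1C$ leaves $S_i^TN_i=0$ for $i=1,2$. The nonsingular matrix $S_1^THS_2$ has order at least $k$ by (3), and at most $k$ because it equals $S_1^TMS_2$. So each $S_i$ consists of $k$ independent columns, and Lemma 2.2 applies to $N_i,S_i,Y_i$.

By (2), (5) and Lemma 2.1, the rank is restored if and only if both matrices $[N_i\ \ Y_i]$ have independent columns. The first of them is square when $\operatorname{rank}(H)=m$, and the second when $\operatorname{rank}(H)=n$. Both parts now follow from Lemma 2.2. □

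**THEOREM 3.3.** (Symmetric Rank-Restoration Theorem) *Let $H$ and $M$ be symmetric and satisfy (2), and write $M=HS(S^THS)^{-1}S^TH$. Let $P$ be symmetric of rank $\operatorname{rank}(M)=\operatorname{rank}(S)$, with full rank factorization $P=Y\Lambda^{-1}Y^T$. If $Y^TS$ is nonsingular, then $\operatorname{rank}(H-M+P)=\operatorname{rank}(H)$. The converse holds when $H$ is nonsingular.*

*Proof.* Put $S_1=S_2=S$ and $Y_1=Y_2=Y$ in Theorem 3.2. □

The outer factors of (5) have settled the rank. The middle factor settles definiteness and gives the principal result of [2].

**COROLLARY 3.4.** *In the setting of Theorem 3.3, let $H\succ0$. Then $H-M+P\succ0$ if and only if $P\succeq0$ and $Y^TS$ is nonsingular.*

*Proof.* If $Y^TS$ is singular, so is $H-M+P$ by Theorem 3.3, and both statements are false. Otherwise $H-M+P$ and $[N\ \ Y]$ are nonsingular. A nonsingular semi-definite matrix is definite, and $C\succeq0$ by the proof of Theorem 3.1. Lemma 2.1, applied to (5) and then to $P$, therefore gives

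$$H-M+P\succ0\iff\operatorname{diag}(C,\Lambda^{-1})\succeq0\iff\Lambda^{-1}\succeq0\iff P\succeq0.\qquad\square$$

This completes the proof of the four results.

In applications $M$ is usually given by (3), and (2) must be checked. This implication, Wedderburn's formula, needs no further idea, because neither (5) nor the first paragraph of the proof of Theorem 3.2 uses (2). Take

$$Y_1=HS_2,\qquad Y_2=H^TS_1,\qquad \Lambda=S_1^THS_2,$$

so that $P=M$. Then $Y_1^TS_1=\Lambda^T$ and $Y_2^TS_2=\Lambda$ are nonsingular. By Lemmas 2.2 and 2.1, $\operatorname{rank}(H)$ equals the order of the middle factor in (5), which is (2).

In particular, let $H\succ0$ and $y^Ts\ne0$. Corollary 3.4 applies to the BFGS formula (1) with $S=s$, $Y=y$ and $\Lambda=y^Ts$, and shows that $H_+\succ0$ if and only if $y^Ts>0$.

## 4. Summary and Conclusions.

Under (2), reduction removes a block from each factor of a full rank factorization of $H$, and restoration puts another block in its place. The table shows what this description replaces in the original proof.

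| Step | Proof in [2] | Present proof |
|---|---|---|
| Existence of $S_1,S_2$ | Subtractivity theorem quoted from [3], and a lemma for the symmetric case | Last rows of a left inverse |
| Semi-definiteness of $H-M$ | Weyl's inequalities, an eigenvalue count, and a separate argument for singular $H$ | $C$ is a diagonal block of a semi-definite matrix |
| Restoration of rank | Additivity theorem quoted from [3], and construction of a generalized inverse of $P$ | Multiply $Na+Yb=0$ by $S^T$ |
| Definiteness of $H_+$ | Separate directions, with the reduction theorem applied again to $H_+$ | One chain of equivalences |

Two shortcuts were already available for parts of the theory. Hartwig's argument, recorded in the acknowledgment of [2], avoids Weyl's inequalities by means of a Cholesky factor and an orthogonal projection. It starts from (3) and treats only the reduction step, so the proof it shortens still depends on both theorems from [3].

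The second shortcut writes the updated quadratic form, or its inverse form, as a sum of two nonnegative terms. See Gao and Goldfarb [5, Lemma 3.1], who follow Schnabel [11], and Gower and Gondzio [7, Proposition 2.2]. These proofs are short, but they establish only sufficiency, for block secant updates with $S$ given and $\Lambda=Y^TS$ positive definite. Because they rest on signs, they do not give the restoration theorems for indefinite or rectangular $H$. Identity (5) gives those theorems, the existence of $S$, and both directions of Corollary 3.4 from the two lemmas of §2.
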